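# Limits of Gauss-LP Quadrature With Polynomial Sensitivity Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** A Gauss-LP quadrature is found by minimizing the integral of a sensitivity function over all nonnegative measures with given moments. Ryu and Boyd, who introduced the method, noticed that an unnatural sensitivity function can give fewer nodes than a natural one. We determine the worst-case cost of limiting its degree. For polynomial test functions of degree less than $m\ge3$ in $d\ge2$ variables, degree $2m-2$ always suffices to make a sparsest quadrature optimal, and no smaller degree does. For fixed $d$ and $m\to\infty$, the best sensitivity function of degree $\theta m$, $1\le\theta\le2$, loses a factor $(2/\theta)^d$ in the worst case. This loss occurs for Lebesgue measure on suitable connected polyhedra and, if $d\ge3$, for suitable weights on a Baire-typical convex body. On a prescribed domain, again for suitable weights, degree $m$ loses a factor of at least $4/3-o(1)$ in the plane, and an unbounded factor when $m\ge7$ is fixed and $d\to\infty$.

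**Keywords** Gauss quadrature · Linear programming · Moment cone · Lower bounds

**Mathematics Subject Classification** 65D32 · 90C34 · 44A60

## 1 Gauss-LP Quadrature

We start with the method and some notation. A *domain* is a nonempty compact set $\Omega\subset\mathbf R^d$ that is the closure of its interior. Let $q$ be a finite nonnegative measure with $\mathbf{supp}\,q=\Omega$, and write $q(f)=\int f\,dq$. The polynomials of degree at most $k$ form a space $P_k$ of dimension $n_k=\binom{k+d}{d}$.

Our test functions are the elements of $P_{m-1}$, and we set $n=n_{m-1}$. Throughout, $d\ge2$ and $m\ge3$. A *quadrature* is a finitely supported nonnegative measure on $\Omega$ that agrees with $q$ on $P_{m-1}$. Its atoms are the *nodes*. We write $N_{\min}(q)$ for the least possible number of nodes. Tchakaloff [12] showed that $N_{\min}\le n$, and Stroud [11] that $N_{\min}\ge n_{\lfloor (m-1)/2\rfloor}$.

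Ryu and Boyd [10] look for quadratures with few nodes by solving the linear program (LP)

$$\begin{array}{ll}\text{minimize}&\mu(r)\\ \text{subject to}&\mu(f)=q(f),\quad f\in P_{m-1},\\ &\mu\ge0,\end{array}\tag{1}$$

over measures $\mu$ on $\Omega$. Here $r\notin P_{m-1}$ is a continuous *sensitivity function*. Any finitely supported solution is a *Gauss-LP quadrature*, and there is always one with at most $n$ nodes [10, Theorem 2]. On an interval, with $m$ even and $r=x^m$, the solution is the Gauss quadrature, which is the sparsest possible.

In several variables the natural choice of $r$ is again a polynomial of degree $m$, such as $x^m+y^m$. In two planar examples, Ryu and Boyd save one node by using a less natural function instead. They leave open how to choose $r$ to minimize the number of nodes [10, §6].

## 2 Sparse Quadratures Via Polynomial Sensitivity Functions

For $D\ge m$, let $N_D(q)$ be the least number of nodes of any Gauss-LP quadrature for any $r\in P_D\setminus P_{m-1}$. This definition favors the method: $r$ may depend on $q$, and ties in (1) are broken in the best way. Clearly $N_{\min}\le N_{D+1}\le N_D\le n$. Stroud's device of squaring a polynomial that vanishes at the nodes gives a simple guarantee.

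**Proposition 1** *If $N_{\min}(q)<n_{\lfloor D/2\rfloor}$, then $N_D(q)=N_{\min}(q)$. Consequently $N_{2m-2}(q)=N_{\min}(q)$ for every $q$. Moreover, each sparsest quadrature is the unique solution of (1) for some $r\in P_{2m}$.*

One might expect this guarantee to weaken gradually once $N_{\min}$ reaches the threshold. Our main result shows that it can fail completely at the threshold itself.

**Theorem 1** *Let $m\le2k+1\le2m-3$. There is a domain $\Omega\subset\mathbf R^d$, a finite union of convex polytopes with connected interior, whose Lebesgue measure $q$ satisfies*

$$N_{\min}(q)=n_k,\qquad N_{2k+1}(q)\ge n-1.$$

So a quadrature with $n_k$ nodes exists, but no sensitivity function of degree at most $2k+1$ improves Tchakaloff's bound by more than one node. All proofs are in the appendix.

Taking $k=m-2$ shows that the degree $2m-2$ in Proposition 1 cannot be lowered. More generally, for $m\le D\le2m-3$ the two results give

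$$\frac{n-1}{n_{\lfloor D/2\rfloor}}\ \le\ \sup_{\Omega,\,q}\frac{N_D(q)}{N_{\min}(q)}\ \le\ \frac{n}{n_{\lfloor D/2\rfloor}}.\tag{2}$$

If $d$ is fixed, $m\to\infty$, and $D/m\to\theta$, both sides tend to $(2/\theta)^d$. Natural sensitivity functions can thus lose the factor $2^d$, which is the entire gap between the bounds of Stroud and Tchakaloff.

Two earlier results are closely related. Riener and Schweighofer [9] show that, for $d=2$ and $m$ even, minimizing a positive definite form of degree $m$ yields a rule with at most about $3n/4$ nodes, if nodes may lie anywhere in the plane. By Theorem 1, no such bound holds when the nodes must lie in $\Omega$, even if about $n/4$ nodes suffice. Di Dio and Kummer [7] construct moment sequences for which every representing measure has many atoms. Their bounds concern $N_{\min}$, and we know of no earlier bound that separates $N_D$ from $N_{\min}$.

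## 3 Extensions to Other Domains

The domain in Theorem 1 is thin, nonconvex, and depends on $m$. We can use better domains if we allow a *weight*, by which we mean a measure $dq=e^{f}dx$ on $\Omega$ with $f\in P_{m-1}$. We first consider convex bodies, with the Hausdorff metric.

**Theorem 2** *Every $\Omega$ in a dense $G_\delta$ set of convex bodies in $\mathbf R^d$ has the following property.*

*(a) If $d\ge3$, then for all $m,k$ with $m\le2k+1\le2m-3$ there is a weight with $N_{\min}\le n_{k+1}-2$ and $N_{2k+1}\ge n-1$.*

*(b) If $d=2$, then for all $m\ge4$ there is a weight with $N_{\min}\le n/4+2m$ and $N_m\ge n-1$.*

For $d\ge3$, a single convex body therefore requires the degree $2m-2$ for every $m$, and exhibits the limit $(2/\theta)^d$ for every $\theta$.

The next two results hold on every domain, including cubes and balls.

**Theorem 3** *Let $d=2$, $2k+1\ge m$, and $n_k<n/3-1$. On every domain there is a weight with $N_{\min}\le n_k$ and $N_{2k+1}\ge n/3-1$.*

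A planar node and its weight carry three parameters, so $n/3$ is what counting equations and unknowns predicts. With $k=\lfloor m/2\rfloor$ and $m$ large, natural sensitivity functions do essentially no better than this count, although about $n/4$ nodes suffice.

**Theorem 4** *Let $m\le2k+1\le2m-7$, and let $d$ be sufficiently large in terms of $m$. On every domain in $\mathbf R^d$ there is a weight with*

$$N_{\min}\le2\big(2(k+1)d\big)^k,\qquad N_{2k+1}\ge\sum_{j=0}^{m-1}\binom dj=\big(1-O_m(1/d)\big)\,n.$$

By Proposition 1, the exponent $k$ is optimal. For odd $m\ge7$, natural sensitivity functions need $(1-o(1))n$ nodes where $O_m(\sqrt n)$ suffice.

## 4 Construction Method

We describe the constructions informally. Each has two goals. The first is to find a node set $X$ on which no nonzero nonnegative polynomial of degree at most $D$ vanishes. A quadrature on $X$ then solves (1) for no $r$ of that degree. The second is to ensure that every sparse quadrature is close to this one.

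For the first goal we mostly use vertices of hyperplane arrangements. These are the interpolation lattices of Chung and Yao [6], and special cases occur in the Gaussian cubatures of Berens, Schmid, and Xu [3]. In high dimension we use error-correcting codes, as Victoir [13] and Kuperberg [8] did for cubature.

For the second goal, Theorems 1 and 2 place $\Omega$ on one side of a hypersurface of degree $m-1$, touching it in a finite set $Y\supset X$. This confines all quadratures to $Y$, but it defeats the first goal, since the equation of the hypersurface is nonnegative and vanishes on $X$. We therefore push $\Omega$ slightly through the hypersurface, at the points of $Y\setminus X$ only. This restores the first property and creates no new sparse quadrature.

Theorem 4 instead concentrates the measure near a complete intersection, an idea used in [7]. Theorem 3 uses Terracini's tangent space argument, familiar from the uniqueness theory of tensor decompositions [5]. That theory excludes other decompositions of the same length. Here positivity lets us exclude longer ones too.

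## 5 Examples

### 5.1 Area Measure on a Polygonal Domain

Take $d=2$ and $m=6$, so $n=21$. In this setting Ryu and Boyd reduce a 12-node rule to 11 nodes by changing $r$. Theorem 1 gives a polygonal domain with a 10-node quadrature, on which every $r$ of degree 6 or 7 returns at least 20 nodes. For $m=20$ and $r$ of degree 20 or 21, the corresponding numbers are 66 and 209.

### 5.2 A Weight on the Disk

Take $m=40$, so $n=820$. Theorem 3 gives a weight on the unit disk with a 231-node quadrature, for which every $r$ of degree 40 or 41 returns at least 273 nodes.

### 5.3 A Weight on the Cube

Take $m=7$ and $d$ large. Theorem 4 gives a weight on $[-1,1]^d$ that has a quadrature with at most $1024\,d^3$ nodes. Every $r$ of degree 7 returns more than $\binom d6$ nodes.

## 6 Conclusion and Open Questions

On an interval, the first even degree beyond the test functions produces the sparsest quadrature. In several variables it can take almost twice the degree of the test functions, and (2) gives the worst-case cost of stopping earlier.

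Our measures are specially constructed and depend on $m$ and $k$. The results say nothing about Lebesgue measure on the disk or the square, where the experiments in [10] are favorable. We also have not determined the worst case on a prescribed domain of fixed dimension. For natural sensitivity functions on the square, the asymptotic worst-case loss lies between $4/3$ and $4$.

## Appendix 1: Notation

The *moments* of a measure are its values on a fixed basis of $P_{m-1}$. Points are *independent* on $P_j$ if their evaluation functionals on $P_j$ are linearly independent; the default is $j=m-1$. We set $P_j=\{0\}$ for $j<0$.

Let $V$ be a finite-dimensional space of polynomials, and let $X\subset A$ with $X$ finite. We say $X$ *blocks* $V$ on $A$ if the only $F\in V$ that is nonnegative on $A$ and zero on $X$ is $F=0$. If $A\subset\{g=0\}$, we say $X$ *blocks $P_D$ modulo $g$* on $A$ if every $F\in P_D$ that is nonnegative on $A$ and zero on $X$ is divisible by $g$.

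Let $\Omega$ be compact, and let $\mu_0\ge0$ be a measure on $\Omega$ with fewer than $T$ atoms. We call $(\Omega,\mu_0)$ a *$(D,T)$-hard pair* if the following holds: whenever $\mu\ge0$ is a measure on $\Omega$ with fewer than $T$ atoms and the moments of $\mu_0$, the support of $\mu$ blocks $P_D$ on $\Omega$. Here and below, a measure with a given number of atoms is understood to be finitely supported.

## Appendix 2: Auxiliary Results

We quote two theorems.

**Theorem 5** (Uniform position [2, Ch. III, §1]) *Fix a linear system on an irreducible nondegenerate complex projective curve. For a general hyperplane section of the curve, all subsets of the same size impose the same number of conditions on that system.*

**Theorem 6** (Dual BCH codes [1]) *For $L\ge2k+1$ there is a binary linear code of length $L$, with at most $2(2L)^k$ words, such that any $2k+1$ coordinates of a uniformly random word are independent and uniform.*

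**Lemma 1** *Let $D\ge m$, and let $(\Omega,\mu_0)$ be $(D,T)$-hard.*

*(a) The moment vector of $\mu_0$ is interior to the cone of moment vectors of nonnegative measures on $\Omega$.*

*(b) If $\Omega$ is a domain, some weight has the moments of $\mu_0$. Every $q$ with support $\Omega$ and these moments satisfies $N_{\min}\le|\mathbf{supp}\,\mu_0|$ and $N_D\ge T$.*

*(c) Suppose $\Omega_j\to\Omega$ in the Hausdorff metric and $\mu_j\to\mu_0$ weakly, where $\mu_j\ge0$ has fewer than $T$ atoms, all in $\Omega_j$. Then $(\Omega_j,\mu_j)$ is $(D,T)$-hard for large $j$.*

*Proof* (a) Otherwise a supporting hyperplane gives a nonzero $F\in P_{m-1}$, nonnegative on $\Omega$, with $\mu_0(F)=0$.

(b) The convex function $f\mapsto\int_\Omega e^f dx-\mu_0(f)$ on $P_{m-1}$ tends to infinity along every ray from $0$. Indeed, for $f\ne0$, either $f$ is positive somewhere on $\Omega$, or $\mu_0(-f)>0$. So it has a minimizer $f$, and $e^fdx$ has the required moments.

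Now let $\mu$ solve (1) with $r\in P_D\setminus P_{m-1}$. The restriction of $\mu$ to $P_D$ is not interior to the moment cone of degree $D$, since otherwise we could decrease $\mu(r)$ while keeping the constraints. Hence $\mu(F)=0$ for some nonzero $F\in P_D$ that is nonnegative on $\Omega$. By hardness, $|\mathbf{supp}\,\mu|\ge T$.

(c) Otherwise, along a subsequence, there are offending measures $\nu_j$ and polynomials $F_j$ of norm one. Pass to limits $\nu$ and $F$. Then $\nu$ has fewer than $T$ atoms in $\Omega$ and the moments of $\mu_0$, while $F\ge0$ on $\Omega$ and $\nu(F)=0$. This contradicts hardness. □

**Lemma 2** *If $X$ blocks $V$ on $A$, it blocks $V$ on some finite $Y$ with $X\subset Y\subset A$. This remains true after sufficiently small moves of the points of $Y$, including those of $X$. The same holds for blocking modulo $g$. In that case $g$ may also be perturbed slightly, keeping its degree, provided the points stay on its zero set.*

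*Proof* The unit vectors of $V$ that vanish on $X$ form a compact set, covered by the open sets $\{F:F(y)<0\}$, $y\in A$. A finite subcover gives $Y$. Stability follows by taking a limit of offending unit vectors. Blocking modulo $g$ is the same as blocking a complement of $gP_{D-\deg g}$ in $P_D$, and this space remains a complement when $g$ is perturbed. □

**Lemma 3** *Let $Y$ be finite, with every subset of at most $T$ points independent, and let $X\subset Y$ satisfy $0<|X|<T$. There are a measure $\mu_0\ge0$ with support $X$ and a constant $C$ such that*

$$\|\nu-\mu_0\|_{\rm TV}\le C\,\|\text{moments of }\nu-\mu_0\|$$

*for every $\nu\ge0$ on $Y$ with fewer than $T$ atoms and $\nu(1)=\mu_0(1)$.*

*Proof* Let $S\subset Y$ satisfy $|S|<T$ and $X\not\subset S$. Evaluation at a point of $X\setminus S$ is not in the span of the evaluations on $S$. So, for generic positive masses on $X$, the moment vector of $\mu_0$ has positive distance from each of these finitely many spans. Since $\|\nu-\mu_0\|_{\rm TV}\le2\mu_0(1)$, this settles the case $X\not\subset\mathbf{supp}\,\nu$. In the other case, $\nu-\mu_0$ is supported on an independent subset of $Y$. □

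**Lemma 4** *Let $H_1,H_2,\dots$ be hyperplanes in general position in $\mathbf R^e$. Let $X$ be the set of vertices (intersections of $e$ hyperplanes) of $H_1,\dots,H_{k+e}$, and let $F$ be a polynomial of degree at most $2k+1$ that vanishes on $X$.*

*(a) If $F\ge0$ on an open convex set containing $X$, then $F=0$.*

*(b) Let $e\ge2$, $s\ge k+1$, and $A=H_1\cup\dots\cup H_s$. Then $X\subset A$, and if $F\ge0$ on $A$, then $F=0$ on $A$.*

*Both statements also hold for great hyperspheres in the sphere $S^e$, with the whole sphere in place of the convex set.*

*Proof* A nonnegative $F$ that vanishes on a hyperplane is divisible by the square of its equation. So if it vanishes on $k+1$ hyperplanes, it is zero. On the sphere the same conclusion follows by restricting to a generic great circle, which gives a trigonometric polynomial of degree at most $2k+1$ with $2k+2$ double zeros.

This proves (a) for $e=1$. For $e>1$, induction shows that $F$ vanishes on $H_1,\dots,H_{k+e}$, and (a) follows.

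In (b), each vertex lies on $e$ of the first $k+e$ hyperplanes, and hence on one of the first $k+1$. For $i\le\min(s,k+e)$, apply (a) within $H_i$. For $k+e<i\le s$, the restriction of $F$ to $H_i$ is nonnegative and vanishes on the $k+e$ hyperplanes $H_i\cap H_j$, $j\le k+e$, so it is zero. □

The last lemma is the classical independence of adjoint conditions.

**Lemma 5** *If $R$ is a squarefree polynomial of degree $e$ in two variables, the points where $R$ and $\nabla R$ both vanish are independent on $P_e$.*

*Proof* We may assume $e\ge1$. Let $C$ be the complex projective curve of $R$, with normalization $\sigma:\tilde C\to C$ and conductor ideal $\mathfrak c$. Adjunction gives $\sigma_*\omega_{\tilde C}=\mathfrak c(e-3)$. By Serre duality, $H^1(\mathfrak c(e))=H^1(\omega_{\tilde C}\otimes\sigma^*\mathcal O(3))=0$. Hence $H^0(\mathcal O_C(e))$ maps onto $\mathcal O_C/\mathfrak c$, whose support is the set of singular points. Finally, every section of $\mathcal O_C(e)$ comes from a form of degree $e$. □

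## Appendix 3: Proof of Main Results

### Appendix 3.1: Proof of Proposition 1

Let $\mu=\sum_jw_j\delta_{x_j}$ be a sparsest quadrature. Suppose $r$ is a nonzero nonnegative polynomial that vanishes at its nodes. Then $q(r)>0=\mu(r)$, so $r\notin P_{m-1}$, and $\mu$ solves (1).

If $N_{\min}<n_{\lfloor D/2\rfloor}$, take $r=f^2$ with $0\neq f\in P_{\lfloor D/2\rfloor}$ vanishing at the nodes. For $D=2m-2$ this covers $N_{\min}<n$, and if $N_{\min}=n$, then $N_D=n$ as well.

The nodes are independent, since a dependence would let us remove one. Choose $\ell_j\in P_{m-1}$ with $\ell_j(x_i)=\delta_{ij}$, and let $r=\sum_j\ell_j^2\,|x-x_j|^2$. Any solution $\nu$ has $\nu(r)=0$, so every $\ell_j$ vanishes on the part of $\mathbf{supp}\,\nu$ outside the nodes. Thus $\nu(\{x_j\})=\nu(\ell_j)=w_j$, and $\nu(1)=\mu(1)$ gives $\nu=\mu$. □

### Appendix 3.2: Crossing a Hypersurface

Fix $m\le D\le2m-3$. Let $g$ have degree $m-1$, and let $X\subset Y$ be finite sets of nonsingular real zeros of $g$. We call $(g,X,Y)$ *admissible* if:

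- $X$ blocks $P_D$ modulo $g$ on $Y$;
- $|X|\le n-2$ and $|Y\setminus X|\ge n-1$;
- any $n-1$ points of $Y$ are independent.

Suppose $g$ is irreducible, the blocking condition holds, and $|X|\le n-2$. Then we can obtain admissibility by adding nearby points to $Y$ and moving the points slightly along $\{g=0\}$. To see this, place the points one at a time. For each set of at most $n-2$ earlier points, some $f\in P_{m-1}$ vanishes on it and is not a multiple of $g$. Since $g$ is irreducible, $f$ vanishes on no open piece of the nonsingular real hypersurface. So the next point can avoid the zeros of these finitely many $f$. Lemma 2 preserves blocking.

**Lemma 6** *Let $(g,X,Y)$ be admissible, and let $\pi(x)$ be a point of $Y$ nearest to $x$. For small $\eta>0$, let $\Omega_\eta\supset Y$ be compact subsets of a fixed ball. Assume that:*

*(i) for constants $C_1,C_2>0$ independent of $\eta$,*

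$$|x-\pi(x)|\le C_1g(x)+C_2\eta\,\mathbf 1[\pi(x)\notin X],\qquad x\in\Omega_\eta;$$

*(ii) $g$ takes both signs on $\Omega_\eta$ in every neighborhood of every $y\in Y\setminus X$.*

*Then there is a measure $\mu_0$ with support $X$ such that $(\Omega_\eta,\mu_0)$ is $(D,n-1)$-hard for all small $\eta$.*

*Proof* Take $\mu_0$ from Lemma 3, with $T=n-1$. Let $\mu\ge0$ on $\Omega_\eta$ have fewer than $n-1$ atoms and the moments of $\mu_0$, and let $\nu$ be its image under $\pi$. Since $\mu(g)=\mu_0(g)=0$, integrating (i) gives

$$\int|x-\pi(x)|\,d\mu\le C_2\eta\,\nu(Y\setminus X)\le C_2\eta\,\|\nu-\mu_0\|_{\rm TV}.\tag{3}$$

The moments of $\nu-\mu_0$ equal those of $\nu-\mu$, which are bounded by a constant times the left side of (3). Lemma 3 then gives $\|\nu-\mu_0\|_{\rm TV}\le C'\eta\|\nu-\mu_0\|_{\rm TV}$. For small $\eta$ this forces $\nu=\mu_0$, and (3) gives $\mu=\mu_0$.

It remains to show that $X$ blocks $P_D$ on $\Omega_\eta$. If $F\in P_D$ is nonnegative there and zero on $X$, then $F=gh$ with $\deg h\le D-m+1\le m-2$. By (ii), $h$ vanishes on $Y\setminus X$, which contains $n-1$ independent points. The only elements of $P_{m-1}$ that do so are the scalar multiples of $g$. Hence $h=0$. □

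### Appendix 3.3: Proof of Theorem 1

Let $D=2k+1$. Take hyperplanes $H_i=\{\ell_i=0\}$ in general position, and set $g_0=\ell_1\cdots\ell_{m-1}$ and $A=\{g_0=0\}$. Let $X$ be the set of vertices of $H_1,\dots,H_{k+d}$. Then $|X|=n_k\le n-2$, because $k\le m-2$. By Lemmas 4(b) and 2, $X$ blocks $P_D$ modulo $g_0$ on a finite set $Y\subset A$.

Choose a closed ball $B\supset Y$ such that $A\cap B$ is connected. Very near each $y\in Y$, choose a point $b_y$ with $g_0(b_y)<0$. Add a small positive constant to $g_0$, and then a much smaller generic element of $P_{m-1}$. The result $g$ is irreducible, has a nonsingular zero set, is positive on $A\cap B$, and is negative at each $b_y$.

Let $U$ be the component of $\{g>0\}$ containing $A\cap B$. Move each $y$ to the first zero of $g$ on the segment from $y$ to $b_y$. The new points lie on $\partial U$. By Lemma 2 and Appendix 3.2, we may assume that $(g,X,Y)$ is admissible with $Y\subset\partial U$.

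From each $y\in Y$ draw a short segment into $U$ in the direction $\nabla g(y)$, and join the far ends by polygonal paths in $U$. On the resulting connected graph, $g(x)\ge c\,|x-\pi(x)|$ for some $c>0$. For each $y\in Y\setminus X$, attach also the segment from $y$ to $y-\eta\nabla g(y)$. On these segments $g(x)$ and $|x-\pi(x)|$ are $O(\eta)$, so Lemma 6 applies. Fixing a small $\eta$, we obtain a connected polygonal graph $\Gamma$ and a $(D,n-1)$-hard pair $(\Gamma,\mu_0)$.

We now thicken $\Gamma$. By Lemma 1(a), $\mu_0$ has the moments of a finite sum $\sum_ic_i^0\delta_{z_i}$ with distinct $z_i\in\Gamma$, all $c_i^0>0$, and $z_1,\dots,z_n$ independent. (Subtract small masses at $n$ independent points, and represent the remainder by a finitely supported measure.) Let $c_1,\dots,c_n$ vary in a small closed ball about $(c_1^0,\dots,c_n^0)$, keep the other $c_i=c_i^0$, and set

$$\Omega_{\tau,c}=(\Gamma+\tau^3I)\cup\bigcup_i\big(z_i+\tau c_i^{1/d}I\big),\qquad I=[-\tfrac12,\tfrac12]^d.$$

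The first set has volume $O(\tau^{3d-3})=o(\tau^d)$. So the moments of $\tau^{-d}dx$ on $\Omega_{\tau,c}$, which are continuous in $c$, converge uniformly to those of $\sum_ic_i\delta_{z_i}$ as $\tau\to0$. The limit is an invertible affine function of $(c_1,\dots,c_n)$. By Brouwer's fixed point theorem, for each small $\tau$ some $c$ gives exactly the moments of $\mu_0$.

Since $\Omega_{\tau,c}\to\Gamma$, Lemma 1(c) and (b) give $N_{\min}\le n_k$ and $N_D\ge n-1$ for small $\tau$. The factor $\tau^{-d}$ changes neither number. Finally, $N_{\min}<n_k$ would contradict Proposition 1. □

### Appendix 3.4: Proof of Theorem 2

Let $D=2k+1$ in case (a) and $D=m$ in case (b). By Lemma 1(c), the convex bodies that belong to a $(D,n-1)$-hard pair with at most the stated number of atoms form an open set. By Baire's theorem and Lemma 1(b), it suffices to show that this set is dense.

Let $K$ be a convex body. After a similarity, $K$ lies in the unit ball and touches the unit sphere $S$ at a point $x_0$. Let $K'$ be a full-dimensional polytope close to $K$ in the open unit ball. Put $Q=1-|x|^2$.

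*Step 1: Blocking sets on the sphere.* Take hyperplanes $H_i=\{\ell_i=0\}$ through the origin and otherwise in general position. Put $p=\ell_1\cdots\ell_{m-1}$ and $A=S\cap\{p=0\}$. We construct sets $A\supset X_0\supset X_1\supset\dots\supset X_{\lfloor D/4\rfloor}$ such that

$$a\in P_{D-4i},\quad a\ge0\text{ on }A,\quad a=0\text{ on }X_i\quad\Longrightarrow\quad a=0\text{ on }A.\tag{4}$$

For $d\ge3$, let $X_i$ be the set of vertices on $S$ of the first $k-2i+d-1$ hyperplanes. Then (4) is the spherical case of Lemma 4(b). With $h_j=\binom{j+d-1}{d-1}$, we have $|X_i|=2h_{k-2i}$ and $2h_j\le h_j+h_{j+1}-2$. Therefore $\sum_i|X_i|\le n_{k+1}-2\le n-2$.

For $d=2$, the set $A$ consists of $2(m-1)$ points. Let $X_0=A$, and mark every second point of $A$. For $i\ge1$, let $X_i$ consist of the first $j+1$ marked points, where $j=m-4i$. These points and their successors in $A$ are $2j+2$ points on the circle. The values at these points of any trigonometric polynomial of degree at most $j$ satisfy a linear relation with strictly alternating signs. So $a$ vanishes at all of them, hence on $S$, and (4) holds. Here

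$$\sum_i|X_i|\le2(m-1)+(m-1)^2/8\le\min\{n-2,\ n/4+2m\}.$$

Next apply a projective automorphism of the ball that moves $A$ into a small cap about $x_0$. Such a map exists because $A$ is a proper closed subset of $S$. It takes hyperplanes to hyperplanes, and it preserves (4), since clearing its positive denominator preserves degree bounds and signs. We keep the notation $H_i,\ell_i,p,A,X_i$ for the new configuration.

*Step 2: A model on $A\times\mathbf R$.* If $a\in P_j$ vanishes on $A$, its restriction to $H_1$ is divisible by that of $Q$. Thus $a=Qb+\ell_1a_1$, where $b\in P_{j-2}$ and $a_1\in P_{j-1}$ vanishes on $S\cap H_i$ for $2\le i\le m-1$. Repeating the argument gives $a\in QP_{j-2}+pP_{j-m+1}$. Choose a complement $W_j$ of this space in $P_j$, and define

$$V=\Big\{\sum_ju^ja_j(x):a_j\in W_{D-2j}\Big\},\qquad\hat X=\bigcup_i\,X_i\times\{i\}.$$

We claim that $\hat X$ blocks $V$ on $A\times\mathbf R$. Suppose a nonzero $\hat F\in V$ is nonnegative there and zero on $\hat X$. Its leading coefficient $a_J$ does not vanish identically on $A$. Hence $J=2i$ is even and $a_J\ge0$ on $A$. For $x\in X_i$, the polynomial $\hat F(x,\cdot)$ has double zeros at $0,\dots,i$, so $a_J(x)=0$. This contradicts (4) and proves the claim. Let $\hat Y\supset\hat X$ be the finite set from Lemma 2.

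*Step 3: A nearly spherical hypersurface.* Let $g=Q+\varepsilon p$ with $\varepsilon>0$ small. Write $F\in P_D$ as $a_0+Qb+pc$, with $a_0\in W_D$, $b\in P_{D-2}$, and $c\in P_{D-m+1}$. Then $F\equiv a_0+Q(b-c/\varepsilon)$ modulo $g$, and $b-c/\varepsilon\in P_{D-2}$. Iterating gives

$$F(x)\equiv\hat F\big(x,Q(x)/\varepsilon^2\big)\pmod g\quad\text{for some }\hat F\in V.\tag{5}$$

Let $(z,u)\in\hat Y$. The polynomial $p$ takes both signs on $S$ in every neighborhood of $z$. By the intermediate value theorem, the sphere $Q=\varepsilon^2u$ contains a point $y$ with $p(y)=-\varepsilon u$, where $y\to z$ as $\varepsilon\to0$. This point satisfies $g(y)=0$.

Let $X\subset Y$ be the points obtained from $\hat X\subset\hat Y$. By (5) and Lemma 2, for small $\varepsilon$ the set $X$ blocks $P_D$ modulo $g$ on $Y$. We may also assume that $g>0$ on $K'$, that $\nabla g\ne0$ on $Y$, and that $\nabla^2g\preceq-\mathrm{Id}$ on the ball of radius 2. These properties survive a small perturbation that makes $g$ irreducible and $(g,X,Y)$ admissible.

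*Step 4: The convex body.* For $y\in Y\setminus X$ put $y'=y-\eta\nabla g(y)$, and for $y\in X$ put $y'=y$. Let $\Omega_\eta$ be the convex hull of the vertices of $K'$ and all the points $y,y'$. By the choices above it can be made as close to $K$ as we like. Condition (ii) of Lemma 6 holds along the segments from $y$ to $y'$ and from $y$ to $K'$.

For (i), write $x\in\Omega_\eta$ as a convex combination $\sum_v\lambda_vv$ of these generators. Strong concavity gives

$$g(x)\ge\sum_v\lambda_v\Big(g(v)+\tfrac12|v-x|^2\Big).$$

Let $y=\pi(x)$, and let $\sigma$ be the total coefficient of the generators other than $y,y'$. For small $\eta$, each of their brackets is at least a constant $c>0$. Indeed, such a generator either lies in $K'$, or is within $O(\eta)$ of some $y_1\in Y\setminus\{y\}$, and then $|x-y_1|\ge|y-y_1|/2$. Consequently

$$g(x)\ge c\sigma-C\eta\,\mathbf 1[y\notin X],\qquad|x-y|\le4\sigma+C\eta\,\mathbf 1[y\notin X].$$

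These inequalities imply (i), and Lemma 6 completes the proof. □

### Appendix 3.5: Proof of Theorem 3

Place the $n_k$ vertices of $k+2$ lines in general position in an open disk inside $\Omega$. By Lemmas 4(a) and 2, this set and all nearby sets block $P_{2k+1}$ on $\Omega$. We thus have an open family of measures $\mu=\sum_{x\in X}w_x\delta_x$, with $w_x>0$ and $|X|=n_k$, whose supports are blocking. By Lemma 1(b), it suffices to find one that shares its moments with no other nonnegative measure having fewer than $n/3-1$ atoms.

Suppose there is none. By semialgebraic choice and stratification [4], on a smaller open family we can choose another such measure $\mu'\ne\mu$ whose atoms and masses depend smoothly on those of $\mu$. Fix a generic member of this family, so that for each $j\le k$ any $n_j$ points of $X$ are independent on $P_j$.

Let $E$ be the space of $F\in P_{m-1}$ that vanish, together with their gradients, on $\mathbf{supp}\,\mu'$. Then $\dim E>3$. For fixed $F\in E$, differentiate the identity $\mu(F)=\mu'(F)$ with respect to the masses and atoms of $\mu$. The right side has derivative zero, so $F$ and $\nabla F$ vanish on $X$ as well.

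Put $\nu=\mu'-\mu\ne0$ and $\kappa=\lfloor(m-1)/2\rfloor\le k$. Write a nonzero $F\in E$ as $G^2R$ with $R$ squarefree, so $G\in P_\kappa$. The signed measure $G\nu$ is supported on the singular points of $R$ and annihilates $P_{\deg R}$. By Lemma 5 it is zero. Thus $G$ vanishes on $\mathbf{supp}\,\nu$, and in particular on the support $X^-\subset X$ of the negative part of $\nu$. It follows that $|X^-|\le n_\kappa-1$.

A nonzero element of $P_\kappa$ that vanishes at $n_\kappa-1$ given points of $X$ is unique up to scale and has degree exactly $\kappa$. It is also irreducible over $\mathbf R$: factors of positive degrees $a+b=\kappa$ could together vanish at no more than $n_a+n_b-2=n_\kappa-1-ab$ points of $X$.

If $|X^-|=n_\kappa-1$, then $G$ is the same for all $F$, up to scale. Hence $E\subset G^2P_1$, which contradicts $\dim E>3$.

If $|X^-|\le n_\kappa-2$, extend $X^-$ to a set of $n_\kappa$ points of $X$. Let $f_1,f_2\in P_\kappa$ be the Lagrange polynomials of two of the added points. They are irreducible and not proportional. Both vanish on $X^-$, and $\nu(f_i^2)=0$, so both vanish on $\mathbf{supp}\,\nu$. Thus $\nu$ is supported on the singular points of the squarefree polynomial $f_1f_2\in P_{m-1}$. Lemma 5 gives $\nu=0$, again a contradiction. □

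### Appendix 3.6: Proof of Theorem 4

After an affine change of variables, $\Omega\supset[-2,2]^d$. Let $D=2k+1$, $T_j=\sum_{i\le j}\binom di$, and $T=T_{m-1}$. Let $V$ be the space of polynomials

$$\hat F(z,u)=\sum_\beta u^\beta a_\beta(z),\qquad z,u\in\mathbf R^d,$$

with $a_\beta$ multilinear of degree at most $D-2|\beta|$. In particular $|\beta|\le k$.

*Step 1: A blocking set from a code.* Take the code of Theorem 6 with $L=(k+1)d$, written with entries $\pm1$. Its dimension is $O_k(\log d)$. For large $d$ we can therefore order the coordinates so that the first $d$ determine the word. Split each word into blocks $(z,b_1,\dots,b_k)$ of length $d$. Let $X$ be the set of first blocks, and put $u_z=b_1+\dots+b_k$. Then $|X|\le2(2(k+1)d)^k\le T_{m-3}<T$ for large $d$, because $k\le m-4$.

The set $\{(x,u_x):x\in X\}$ blocks $V$ on $\{\pm1\}^d\times U$, where $U=\{-k,-k+2,\dots,k\}^d$. Indeed, $\hat F(z,b_1+\dots+b_k)$ has degree at most $D$, so its averages over the code and over $\{\pm1\}^L$ agree. A nonnegative $\hat F$ that vanishes on the code therefore vanishes on $\{\pm1\}^d\times U$. It is multilinear in $z$ and has degree at most $k$ in each $u_i$, so it is zero.

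*Step 2: General position.* Let $g=(g_1,\dots,g_d)$ be a small generic real perturbation of the quadratics $x_i^2-1$. Its zero set $Z$ consists of $2^d$ simple real points near $\{\pm1\}^d$. We regard $X$ as a subset of $Z$. By Lemma 2, Step 1 remains valid on $Z\times U$.

The products of $g^\beta$ with multilinear monomials of degree at most $D-2|\beta|$ form a basis of $P_D$, since they do so before perturbation. For the same reason, $Z$ imposes at least $T_j$ conditions on $P_j$.

By Bertini's theorem, $g_1,\dots,g_{d-1}$ define an irreducible projective curve. Embed it by quadrics, so that $Z$ becomes a general hyperplane section. Theorem 5 shows that any $T_j$ points of $Z$ are independent on $P_j$, for $j=m-3$ and $j=m-1$.

Take $\mu_0=\sum_{x\in X}w_x\delta_x$ from Lemma 3, with $Y=Z$. Since $X$ is independent on $P_{m-3}$, we can also choose $a\in(P_{m-3})^d$ with $a(x)=u_x$ for all $x\in X$.

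*Step 3: Displacing the nodes.* For $z\in Z$, let $\zeta_z$ be the local inverse of $g$ with $\zeta_z(0)=z$. Define

$$\mu_\varepsilon=\sum_{x\in X}w_x\,\delta_{\zeta_x(\varepsilon u_x)}.$$

We claim that $(\Omega,\mu_\varepsilon)$ is $(D,T)$-hard for small $\varepsilon>0$. By Lemma 1(b), this proves the theorem.

Suppose not. Along a sequence $\varepsilon\to0$ there are measures $\nu_\varepsilon\ge0$ on $\Omega$, with fewer than $T$ atoms and the moments of $\mu_\varepsilon$, and nonzero $F_\varepsilon\in P_D$ that are nonnegative on $\Omega$ and zero on $\mathbf{supp}\,\nu_\varepsilon$.

Any weak limit of $\nu_\varepsilon$ has fewer than $T$ atoms and the moments of $\mu_0$. It annihilates $|g|^2\in P_4\subset P_{m-1}$, so it is supported on $Z$. By Lemma 3, $\nu_\varepsilon\to\mu_0$.

The polynomial $|g/\varepsilon-a|^2-|a|^2$ lies in $P_{m-1}$. Therefore

$$\nu_\varepsilon\big(|g/\varepsilon-a|^2\big)=\mu_\varepsilon\big(|g/\varepsilon-a|^2\big)+(\nu_\varepsilon-\mu_\varepsilon)\big(|a|^2\big)\longrightarrow0.$$

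Together with $\nu_\varepsilon\to\mu_0$, this shows that for each $x\in X$ there are atoms $y_{x,\varepsilon}$ of $\nu_\varepsilon$ with $y_{x,\varepsilon}\to x$ and $g(y_{x,\varepsilon})/\varepsilon\to u_x$.

Using the basis from Step 2, write $F_\varepsilon(y)=\hat F_\varepsilon(y,g(y)/\varepsilon)$ with $\hat F_\varepsilon\in V$. Scale so that $\|\hat F_\varepsilon\|=1$, and pass to a limit $\hat F\ne0$. Evaluation at $y_{x,\varepsilon}$ gives $\hat F(x,u_x)=0$ for $x\in X$. Evaluation at $\zeta_z(\varepsilon u)\in\Omega$ gives $\hat F(z,u)\ge0$ on $Z\times U$. This contradicts the blocking property. □
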